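\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Levenberg-Marquardt methods and the linear-oracle complexity of constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear minimizations over a compact convex set are needed to solve $m$ smooth equations on that set to accuracy $\varepsilon$. We assume an error bound and a starting point near a solution, and we do not restrict the number of unknowns. After normalization, and for $m\ge 7\log_2(1/\varepsilon)$, the answer is $\min\{\varepsilon^{-2},\,m+L/\varepsilon\}$ up to logarithmic factors, where $L$ is the Lipschitz constant of the Jacobian. The upper bound holds for every $m$ and is attained by a quadratically convergent Levenberg-Marquardt method with inexact projections. The lower bound holds for all randomized methods. Hence nonlinear systems with few equations are exponentially harder than linear ones in this model. Seven equations already force a polynomial number of linear minimizations, and the exponent tends to one as $m$ grows.
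\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the constrained system
\begin{equation}\label{eq:prob}
F(x)=0,\qquad x\in C,
\end{equation}
where $F:\Omega\to\R^m$ is a $C^1$ map on an open set $\Omega\subset\R^n$ and $C\subset\Omega$ is compact and convex. The solution set $C^*$ is supposed to be nonempty, and its points need not be isolated. We have in mind systems with $m\ll n$ and sets, such as the spectrahedron, over which minimizing a linear function is much cheaper than projecting. Accordingly, $C$ will be accessed only through a \emph{linear oracle}, which returns a minimizer over $C$ of a given linear function.

Levenberg-Marquardt methods suit this problem because their fast local convergence needs only an error bound \cite{YF}. The constrained version, which minimizes the regularized linear model over $C$, converges quadratically if $\|F(x)\|$ bounds $\dist(x,C^*)$ at feasible points near a solution \cite{KYF}. Its subproblems may be solved inexactly \cite{BF}. The projected version converges quadratically when the error bound holds at infeasible points as well \cite{KYF}, and R-linearly under weaker conditions \cite{BFHIY,BFHRS}. Linear oracles enter through the Newton conditional gradient methods of \cite{GM,GO}, which restore feasibility by Frank-Wolfe steps. Gon\c calves, Gon\c calves and Oliveira \cite{GGO} carried this idea to non-square systems under the stronger of the two error bounds, and obtained linear and superlinear rates.

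These rates count outer iterations, while the work spent on $C$ is measured by the number of oracle calls. To guarantee accuracy $\varepsilon$, the analysis in \cite{GGO} needs a last projection with tolerance of order $\varepsilon^2$. The standard estimate for computing it is $O(\varepsilon^{-2})$ calls \cite{Jaggi}. This order cannot be improved for $F(x)=x-x_*$ \cite{Jaggi,Lan}, but that example has at least as many equations as calls. The recent lower bounds in \cite{GL,Pokutta} likewise use objectives that are strongly convex in all the variables. The bounds for nonlinear systems in \cite{YG} concern a different resource, the number of linearizations.

With few equations one expects to do far better. If $F$ is affine, the problem lives in $\R^m$. The conditional gradient method then converges linearly under an interiority condition \cite{BT}, and cutting planes in $\R^m$ need only $O(m\log(1/\varepsilon))$ calls, whatever $n$ and $C$ may be (see \cite{NY,GLS}). Since a nonlinear system is solved locally by $O(\log\log(1/\varepsilon))$ linearizations, it is natural to hope for a polylogarithmic bound in general.

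Our main result shows that no such bound exists, and identifies the true cost. Let $\cN(m,L,\varepsilon)$ be the number of oracle calls needed in the worst case, over all dimensions $n$, for normalized problems with an $L$-Lipschitz Jacobian (see Definition~\ref{def:class}). We prove that, up to powers of $\log(1/\varepsilon)$,
\begin{equation}\label{eq:main}
\cN(m,L,\varepsilon)\ \asymp\ \min\Big\{\frac1{\varepsilon^{2}},\ m+\frac L\varepsilon\Big\}
\qquad\text{for } m\ge 7\log_2(1/\varepsilon).
\end{equation}
The upper bound is valid for every $m$. For a fixed number $m\ge 6d+1$ of equations, we obtain a lower bound of order $(L/\varepsilon)^{d/(d+4)}$, again up to logarithms. The lower bounds allow randomization, slightly infeasible outputs, and any number of evaluations of $F$ and $F'$ that does not depend on $n$.

The upper bound comes from measuring the inexactness of the projection in the Levenberg-Marquardt metric. Errors of size $\sqrt\varepsilon$ are then tolerated in the null space of the Jacobian. The main difficulty is to show that the resulting term $L/\varepsilon$ is unavoidable. We use systems of the form $s-g(z)=0$, which are trivial without the constraint. The oracle supplies the value of $s$ that the method asks for, but it moves $z$ slightly in a new direction, and $g$ responds by taking a new value. The set $C$ is designed so that averaging the answers cannot undo these moves.

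\medskip
\noindent{\bf Outline of the paper:} Section~\ref{sec:method} presents the method, and Subsection~\ref{sec:local} bounds its iterations and oracle calls. Section~\ref{sec:lower} constructs the hard instances and ends with the proof of \eqref{eq:main} in Theorem~\ref{th:main}. Section~\ref{sec:final} discusses what remains open.

\medskip
\noindent{\bf Notation:} Vector norms are Euclidean, matrix norms are spectral, and $B(x,r)$ is a closed ball. We write $t_+=\max\{t,0\}$ and let $\cG$ denote the standard Gaussian measure. From now on, $O(\cdot)$ hides only absolute constants.

\section{Levenberg-Marquardt method with a linear oracle}\label{sec:method}

This section describes the Levenberg-Marquardt method with a linear oracle (LMM-LO). We begin with the kind of inexact projection that it uses.

\begin{definition}\label{def:proj}
Let $\Phi:\R^n\to\R^p$ be affine and let $\eta>0$. A point $y\in C$ is an $\eta$--projection for $\Phi$ if
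\[
\|\Phi(y)\|\le\max\Big\{\eta,\ 2\min_{v\in C}\|\Phi(v)\|\Big\}.
\]
\end{definition}

We compute such a point by a center-of-gravity method on the dual side, with Gaussian measure in place of volume. Centroids of log-concave measures are used in a similar way in learning theory \cite{GNT}.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Procedure} $\mathrm{Proj}(\Phi,x,\eta)$, where $x\in C$
\begin{description}
\item[P0.] Set $v_0=x$, $g_0=\Phi(x)$, $\beta_0=0$ and $t=0$.
\item[P1.] Let $y_t$ minimize $\|\Phi(\cdot)\|$ over $\conv\{v_0,\dots,v_t\}$. If $\|\Phi(y_t)\|\le\max\{\eta,2\beta_0,\dots,2\beta_t\}$, {\bf return} $y_t$.
\item[P2.] Let $V_t=\{w\in\R^p:\ip{w}{g_i}\ge0,\ 0\le i\le t\}$, and let $w_t$ be the unit vector in the direction of $\int_{V_t}w\,d\cG(w)$.
\item[P3.] With at most one oracle call, find a minimizer $v_{t+1}$ of $\ip{w_t}{\Phi(\cdot)}$ over $C$. Set
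\[
\beta_{t+1}=\ip{w_t}{\Phi(v_{t+1})}_+,\qquad g_{t+1}=\Phi(v_{t+1})-\beta_{t+1}w_t .
\]
Increase $t$ by one and go to P1.
\end{description}
\end{minipage}}
\medskip

The analysis rests on Gr\"unbaum's inequality for log-concave densities: every half-space containing the centroid has probability at least $1/\mathrm e$ \cite[Lemma~5.12]{LV}.

\begin{proposition}\label{pr:proj}
Let $E\subset\R^p$ be a subspace of dimension $j\ge0$. Suppose that, for all $y\in C$, the components of $\Phi(y)$ in $E$ and $E^\perp$ have norms at most $b_1$ and $b_2$, respectively. Put $A_i=1+b_i/\eta$. Then $\mathrm{Proj}(\Phi,x,\eta)$ is well defined and returns an $\eta$--projection after
\[
O\big(j\log(3A_1)+A_2^2\log(3A_2)\big)
\]
oracle calls.
\end{proposition}
\begin{proof}
Each $\beta_i$ is at most $\min_C\|\Phi\|$, so the point returned is an $\eta$--projection.

Suppose that the test in P1 fails for $t=0,\dots,T$. Put $\gamma=\|\Phi(y_T)\|$ and $\bar w=\Phi(y_T)/\gamma$. Then $\gamma>\eta$ and $\beta_i<\gamma/2$ for $i\le T$. The optimality of $y_T$ gives $\ip{\bar w}{\Phi(v_i)}\ge\gamma$, and hence
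\begin{equation}\label{eq:margin}
\ip{\bar w}{g_i}\ge\gamma/2,\qquad 0\le i\le T.
\end{equation}
So the $g_i$ are nonzero and $V_T$ has interior points. The integral in P2 has a positive inner product with $g_0$, which shows that $w_T$ is well defined. For $t<T$ we have $\ip{w_t}{g_{t+1}}\le0$, and Gr\"unbaum's inequality yields
\begin{equation}\label{eq:shrink}
\cG(V_T)\le(1-1/\mathrm e)^T\le \mathrm e^{-0.45\,T}.
\end{equation}

We now bound $\cG(V_T)$ from below. The components of $g_i$ in $E$ and $E^\perp$ have norms at most $A_1\gamma$ and $A_2\gamma$. Put $\theta=A_2\sqrt{2\log(4T+4)}$ and fix an orthonormal basis of $E$. Let $U$ be the set of all $w'+w''$, with $w'\in E$ and $w''\in E^\perp$, such that the coordinates of $w'$ lie in $[-1/A_1,1/A_1]$ and $|\ip{w''}{g_i}|\le\theta\gamma$ for $0\le i\le T$. Independence, the Gaussian tail bound and a union bound give $\cG(U)\ge\frac12(3A_1)^{-j}$.

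Let $R=2(\sqrt j+\theta)$. By \eqref{eq:margin}, $R\bar w+U\subset V_T$. As $U=-U$,
\[
\cG(V_T)\ge \mathrm e^{-R^2/2}\int_U\cosh\big(R\ip{\bar w}{w}\big)\,d\cG(w)\ge\tfrac12\,\mathrm e^{-4j-4\theta^2}(3A_1)^{-j}.
\]
Comparing with \eqref{eq:shrink}, we find
\[
0.45\,T\le1+4j+j\log(3A_1)+8A_2^2\log(4T+4).
\]
The last term is at most $(T+1)/5+8A_2^2\log(160A_2^2)$, and the bound on $T$ follows.
\end{proof}

The procedure does not use $E$, so the bound holds for all subspaces at once. The outer method is the following.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf LMM-LO}
\begin{description}
\item[Step 0.] Choose $x_0\in C$, $\lambda>0$ and $\eta>0$. Set $k=0$.
\item[Step 1.] Set $\eta_k=\max\{\lambda\|F(x_k)\|^2,\eta\}$, $\mu_k=\lambda\eta_k$ and
\[
\Phi_k(y)=\big(F(x_k)+F'(x_k)(y-x_k),\ \sqrt{\mu_k}\,(y-x_k)\big)\in\R^m\times\R^n .
\]
\item[Step 2.] Compute $x_{k+1}=\mathrm{Proj}(\Phi_k,x_k,\eta_k)$.
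\item[Step 3.] If $\eta_k=\eta$, {\bf stop} and output $x_{k+1}$. Otherwise increase $k$ by one and go to Step~1.
\end{description}
\end{minipage}}

\begin{remark}
(i) Let $H_k=F'(x_k)^TF'(x_k)+\mu_kI$, and let $d_k^U=-H_k^{-1}F'(x_k)^TF(x_k)$ be the unconstrained step. Up to an additive constant, $\|\Phi_k(y)\|^2$ is the squared distance from $y$ to $x_k+d_k^U$ in the metric $H_k$. Thus Step~2 is a feasible inexact projection, as in \cite{GGO}, but in a variable metric; compare \cite{BF,GMe}. For $\lambda=1$, all iterations but the last use the classical parameter $\mu_k=\|F(x_k)\|^2$.

(ii) The centroid in P2 lies in the span of $g_0,\dots,g_t$, so P1 and P2 are problems in dimension at most $t+1$. Centroids can be approximated by random walks \cite{BV,LV}. We count oracle calls only, and do not analyze the arithmetic cost.
\end{remark}

\subsection{Local convergence and complexity of the LMM-LO}\label{sec:local}

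We use the following assumptions, in which $\delta\in(0,\infty]$.
\begin{itemize}
\item[{\bf(A0)}] $x_*\in C^*$, and $C$ has diameter at most $D$.
\item[{\bf(A1)}] On $C\cap B(x_*,\delta)$, the Jacobian $F'$ is $L$-Lipschitz and $\|F'\|\le L_0$.
\item[{\bf(A2)}] There is $\omega>0$ such that $\omega\dist(x,C^*)\le\|F(x)\|$ for all $x\in C\cap B(x_*,\delta)$.
\end{itemize}
Condition {\bf(A2)} is the constrained error bound. It is weaker than the condition in \cite{GGO}, which forces all zeros of $F$ near $x_*$ to be feasible. Define
\[
c_1=\max\Big\{1,\frac{L}{\lambda\omega^2}+\frac2\omega\Big\},\qquad c_2=c_1+\frac{Lc_1^2}{2\lambda}.
\]
The next lemma adapts the usual one-step estimate of \cite{KYF,BF}.

\begin{lemma}\label{le:step}
Assume {\bf(A0)}--{\bf(A2)}. If $x_k\in B(x_*,\delta/2)$, then $\|x_{k+1}-x_k\|\le c_1\sqrt{\eta_k/\lambda}$. If also $x_{k+1}\in B(x_*,\delta)$, then $\|F(x_{k+1})\|\le c_2\eta_k$.
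\end{lemma}
\begin{proof}
Let $\bar x$ be a point of $C^*$ nearest to $x_k$. Then $\bar x\in B(x_*,\delta)$, and {\bf(A2)} gives $\|\bar x-x_k\|\le\omega^{-1}\sqrt{\eta_k/\lambda}$. By {\bf(A1)},
\[
\|\Phi_k(\bar x)\|\le\frac L2\|\bar x-x_k\|^2+\sqrt{\lambda\eta_k}\,\|\bar x-x_k\|\le\Big(\frac{L}{2\lambda\omega^2}+\frac1\omega\Big)\eta_k .
\]
Hence $\|\Phi_k(x_{k+1})\|\le c_1\eta_k$. The second component of $\Phi_k$ gives the bound on the step. The first gives $\|F(x_{k+1})\|\le c_1\eta_k+\frac L2\|x_{k+1}-x_k\|^2\le c_2\eta_k$.
\end{proof}

\begin{theorem}\label{th:upper}
Assume {\bf(A0)}--{\bf(A2)}, and suppose that
\begin{equation}\label{eq:start}
c_2\lambda\|F(x_0)\|\le\tfrac12,\qquad \|x_0-x_*\|+3c_1\sqrt{\eta_0/\lambda}\le\delta/2 .
\end{equation}
Then the following statements hold for the LMM-LO.
\begin{itemize}
\item[(a)] Every iteration but the last satisfies $\|F(x_{k+1})\|\le c_2\lambda\|F(x_k)\|^2$.
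\item[(b)] The method stops after $\bar k\le2+\log_2(1+\log_4(\eta_0/\eta))$ iterations, at a point $x\in C$ with $\|F(x)\|\le c_2\eta$.
\item[(c)] With $\Lambda=\log\big(3+(L_0D+\lambda D^2)/\eta\big)$, the total number of oracle calls is
\[
O\Big(\Lambda\Big[\frac{\lambda D^2}{\eta}+\min\Big\{\bar k\,m,\ \bar k+\frac{L_0^2D^2}{\eta^2}\Big\}\Big]\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Write $\rho_k=\|F(x_k)\|$. Suppose that iteration $k$ is reached, with $x_i\in B(x_*,\delta/2)$ and $\rho_i\le2^{-i}\rho_0$ for $i\le k$. Then $\eta_i=\lambda\rho_i^2$ for $i<k$, and $\eta_k\le\eta_0$. Lemma~\ref{le:step} gives
\[
\|x_{k+1}-x_0\|\le c_1\big(2\rho_0+\sqrt{\eta_0/\lambda}\big)\le3c_1\sqrt{\eta_0/\lambda}.
\]
Thus $x_{k+1}\in B(x_*,\delta/2)$ and $\rho_{k+1}\le c_2\eta_k$. If the iteration is not the last, this reads $\rho_{k+1}\le c_2\lambda\rho_k^2\le\rho_k/2$, and the induction continues.

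(b) By (a) and \eqref{eq:start}, $\rho_k\le2^{1-2^k}\rho_0$ whenever iteration $k$ is reached. If it is not the last, then $\eta<\lambda\rho_k^2\le4^{1-2^k}\eta_0$. This bounds $\bar k$. In the last iteration, $\rho_{k+1}\le c_2\eta$.

(c) Since $\rho_k\le L_0D$, the two components of $\Phi_k$ are bounded on $C$ by $2L_0D$ and $\sqrt{\lambda\eta_k}\,D$. Apply Proposition~\ref{pr:proj} with $E=\R^m\times\{0\}$ and with $E=\{0\}$. Iteration $k$ then takes
\[
O\Big(\Lambda\Big[\frac{\lambda D^2}{\eta_k}+\min\Big\{m,\ 1+\frac{L_0^2D^2}{\eta_k^2}\Big\}\Big]\Big)
\]
calls. Before the last iteration, the $\eta_k$ exceed $\eta$ and decrease by a factor of at least four. Hence $\sum_k\eta_k^{-1}\le3/\eta$ and $\sum_k\eta_k^{-2}\le3/\eta^2$, and (c) follows.
\end{proof}

\section{Lower bounds for methods with a linear oracle}\label{sec:lower}

We now show that Theorem~\ref{th:upper} is nearly optimal. We first fix a normalized class of problems and a model of computation.

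\begin{definition}\label{def:class}
For $m\ge1$ and $L\in[0,1]$, the class $\cP(m,L)$ consists of all triples $(F,C,x_0)$, in any dimension $n$, with the following properties:
\begin{itemize}
\item $C\subset B(0,2)$ and $\Omega=\{x:\|x\|<3\}$;
\item $C^*\neq\emptyset$, and {\bf(A1)} and {\bf(A2)} hold on all of $C$ with $L_0=2$ and $\omega=1/40$;
\item $x_0\in C$ and $\|F(x_0)\|\le10^{-7}$.
\end{itemize}
A point $x\in\Omega$ is an $\varepsilon$--solution if $\|F(x)\|\le\varepsilon$ and $\dist(x,C)\le\varepsilon$.

A method is a measurable, possibly randomized, procedure that knows $n,m,L,\varepsilon$ and $x_0$, and outputs a point of $\Omega$. It may evaluate $(F,F')$ at points of $\Omega$. It may also call the oracle at any $w\ne0$, and then receives the lexicographically smallest minimizer of $\ip{w}{\cdot}$ over $C$.

We denote by $\cN(m,L,\varepsilon)$ the least $N$ such that, for some finite $M$, a method with at most $N$ oracle calls and $M$ evaluations finds an $\varepsilon$--solution of every instance in $\cP(m,L)$ with probability at least $2/3$.
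\end{definition}

The answer of the oracle is an extreme point of $C$ that depends only on $C$ and $w$. We may assume that a method respects its budgets and produces an output whatever answers it is given.

As in \cite{CDHS}, we hide information in random orthonormal vectors. If $u$ is uniform on the unit sphere of a $p$-dimensional subspace and $\|z\|\le3$, the estimate for spherical caps \cite[Lemma~2.2]{Ball} gives
\begin{equation}\label{eq:cap}
\Pr\big(|\ip{z}{u}|\ge\nu\big)\le2\,\mathrm e^{-p\nu^2/18}.
\end{equation}
In Subsections~\ref{sec:select}--\ref{sec:info}, the integers $d,J\ge1$ are fixed, $N=2^J-1$, $m=6d+1$ and $L\in(0,1]$.

\subsection{A smooth selection map}\label{sec:select}

For $\xi\in\R^N$ and $1\le k\le N$, let
\[
y_k(\xi)=\Big(\sum_{j=k}^N(\xi_j)_+^2\Big)^{1/2}.
\]
We need a smooth map that selects an index $k\ge t$ whenever $y_t$ is large, and never selects an index with $y_k=0$. The point of the next lemma is that ``large'' can mean $O(\log N)$. The task resembles the interior point problem of differential privacy \cite{BNSV}, where dyadic intervals play a similar role.

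\begin{lemma}\label{le:select}
There is an absolute constant $c_3$ with the following property. To all vectors $q_1,\dots,q_N$ in the unit ball of $\R^d$ one can associate a $C^1$ map $h:\R^N\to(\R^d)^6$ such that:
\begin{itemize}
\item[(a)] $\|h\|\le\sqrt6$, $\|h'\|\le c_3$, and $h'$ is $c_3$-Lipschitz;
\item[(b)] if $\xi_j\le0$ for all $j>t$, then $h(\xi)$ depends only on $\xi_1,\dots,\xi_t$ and $q_1,\dots,q_t$;
\item[(c)] if $y_t(\xi)\ge4J+6$, then one of the six blocks of $h(\xi)$ equals $q_k$ for some $k\ge t$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $Y=4J+6$, $y_0=+\infty$ and $y_{N+1}=0$, so that $y_k$ is nonincreasing in $k$. Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty]$.

Consider the dyadic intervals $Q=[a,b]=[i2^l,(i+1)2^l]\subset[0,N+1]$ of levels $l=0,\dots,J$. The two halves of an interval of level $l\ge1$ are its children. Define
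\[
e(Q)=\max\{Y-y_a,\ y_b\},\qquad G_{Q,\theta}=\varphi(\theta-Y+y_a)\,\varphi(\theta-y_b).
\]
Then $G_{Q,\theta}=0$ if $e(Q)\ge\theta$, and $G_{Q,\theta}=1$ if $e(Q)\le\theta-1$. Moreover, $e(Q)\le e(Q')$ whenever $Q'\subset Q$. For $Q$ of level $l$, put $\theta_l=2l+3\le Y/2$ and
\[
W_Q=G_{Q,\theta_l}\prod_{Q'\text{ child of }Q}\big(1-G_{Q',\theta_l-3}\big).
\]

We claim that, at each $\xi$, at most one interval of even level and at most one of odd level have $W_Q>0$. If $W_Q>0$, then $e(Q)<Y/2$, so $y_a>Y/2>y_b$. By monotonicity, two such intervals have a common interior point, and therefore they are nested. Suppose that $W_{\tilde Q}>0$ and $\tilde Q\subset Q$, where $Q$ has level $l$ and $\tilde Q$ has level at most $l-2$. The child $Q'$ of $Q$ containing $\tilde Q$ satisfies $e(Q')\le e(\tilde Q)<\theta_l-4$. Hence $G_{Q',\theta_l-3}=1$ and $W_Q=0$, which proves the claim.

The marked points of $Q$ are its left endpoint, its right endpoint and, if $l\ge1$, its midpoint. For each of the two parities and each of the three types of marked point, we define one block of $h$ as
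\[
\sum_Q W_Q\,\varphi(y_{k(Q)}-1)\,q_{k(Q)} .
\]
The sum runs over the intervals whose level has that parity and whose marked point $k(Q)$ of that type exists and lies in $\{1,\dots,N\}$.

(a) By the claim, each block has at most one nonzero coefficient at each point, so $\|h\|\le\sqrt6$. Each coefficient is a polynomial, from a fixed finite list, in at most seven functions $\chi(y_k)$. Here $\chi(y)=\varphi(\pm y+\text{const})$, and in every case $\chi$ is constant on $[0,1]$. For $1\le k\le N$, the gradient of $\chi(y_k)$ is $\chi'(\|v\|)v/\|v\|$, where
\[
v=(0,\dots,0,(\xi_k)_+,\dots,(\xi_N)_+).
\]
Since $v$ is $1$-Lipschitz in $\xi$ and $\chi'$ vanishes on $[0,1]$, this gradient is bounded and Lipschitz with absolute constants. The same follows for the gradient of each coefficient. The coefficients are nonnegative, so their gradients vanish wherever they do. Thus the Jacobian of a block involves at most one term at any point, and the difference of its values at two points involves at most two. This proves (a).

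(b) In this case $y_k=0$ for $k>t$, so the coefficients of $q_{t+1},\dots,q_N$ vanish. The other $y_k$ depend only on $\xi_1,\dots,\xi_t$.

(c) The interval $[0,N+1]$ has $e=0$. So we can choose $Q=[a,b]$, of smallest possible level $l$, with $e(Q)\le\theta_l-1$. Its children, if any, have $e>\theta_l-3$, and hence $W_Q=1$. It suffices to find a marked point $k\ge t$ of $Q$ with $y_k\ge2$.

If $l=0$, then $y_{a+1}\le2<y_t$ and $y_a\ge Y-2$, so $k=a$ works. If $l\ge1$, some child $[a',b']$ satisfies $y_{a'}\ge Y/2\ge y_{b'}$. Since $e([a',b'])>2$, either $y_{a'}<Y-2$ or $y_{b'}>2$. In both cases one endpoint $k$ of this child satisfies $2\le y_k<Y\le y_t$, and so $k>t$.
\end{proof}

\subsection{The hard instances}\label{sec:inst}

Write $x=(s,z)\in\R^m\times\R^{n-m}$. An instance is determined by vectors $q_1,\dots,q_N$ in the unit ball of $\R^d$ and orthonormal vectors $u_1,\dots,u_{N+1}\in\R^{n-m}$. For a small absolute constant $\kappa>0$, to be fixed below, let
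\begin{equation}\label{eq:param}
\tau=\frac1{22\sqrt{NJ^3}},\qquad r=\kappa L\tau^2,\qquad\Delta=(12N^2)^{-1/d},\qquad\sigma=\frac{r\Delta^2}{140}.
\end{equation}

\noindent{\bf The equations.} Let $\cA$ be the ball $B(0,5)$ of $(\R^d)^6$, and lift it to a paraboloid in $\R^m$ by $\Gamma(a)=r\,(a,\|a\|^2)$. With $h$ as in Lemma~\ref{le:select}, define
\[
\xi_j(z)=\frac{\ip{u_j}{z}}{\tau}-\frac1{\sqrt N}\quad(1\le j\le N),\qquad g(z)=\Gamma\big(h(\xi(z))\big),
\]
\[
F(s,z)=s-g(z).
\]
By Lemma~\ref{le:select}(a), $\|g'\|\le5c_3r/\tau$, and $g'$ is Lipschitz with constant $(5c_3+2c_3^2)r/\tau^2$. We fix $\kappa\le10^{-9}$ so small that
\begin{equation}\label{eq:g}
\|g'\|\le1/100\quad\text{and}\quad g'\text{ is $L$-Lipschitz on }\R^{n-m}.
\end{equation}

\noindent{\bf The feasible set.} Consider the compact convex set
\[
K=\Big\{\sum_{j=1}^N\zeta_ju_j\ :\ \zeta\ge0,\quad\sum_{j=1}^k\zeta_j^2\le\frac kN\ \text{ for }1\le k\le N\Big\}.
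\]
Denote the blocks of $a\in\cA$ by $a^{(1)},\dots,a^{(6)}$. For $1\le t\le N$, let
\begin{align*}
K_t&=\{z\in K\cap\operatorname{span}(u_1,\dots,u_t):\ \|z\|^2=t/N\},\\
S_t&=\{a\in\cA:\ \|a^{(i)}-q_k\|\ge\Delta\ \text{ for }1\le i\le6,\ t\le k\le N\}.
\end{align*}
Also let $K_{N+1}=K+16\sigma u_{N+1}$ and $S_{N+1}=\cA$. With the decreasing radii $\sigma_t=\sigma(2-t/(N+1))$, define
\[
E_t=\big(\Gamma(S_t)\times K_t\big)+B(0,\sigma_t),\qquad C=\conv\bigcup_{t=1}^{N+1}E_t .
\]
Finally, fix a point $a_0$ whose six blocks all have norm $2$. It belongs to every $S_t$. The starting point is $x_0=(\Gamma(a_0),u_1/\sqrt N)\in E_1$.

The last piece $E_{N+1}$ provides the solutions and the error bound. The radii make the oracle prefer the earlier pieces, whose convex hull contains no approximate solution.

\begin{lemma}\label{le:class}
The triple $(F,C,x_0)$ belongs to $\cP(m,L)$.
\end{lemma}
\begin{proof}
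We have $\|\Gamma\|\le26r$ on $\cA$, $\|g\|\le7r$ and $K\subset B(0,1)$. So $C$ is a compact subset of $B(0,2)$, and $\|F(x_0)\|\le33r\le10^{-7}$. Assumption {\bf(A1)} follows from \eqref{eq:g}.

It remains to prove that $C^*\ne\emptyset$ and that {\bf(A2)} holds. Let $x=(s,z)\in C$ with $\rho=\|F(x)\|>0$. The second component of every point of every $E_t$ is within $18\sigma$ of the convex set $K_{N+1}$. Hence there is $z^0\in K_{N+1}$ with $\|z-z^0\|\le18\sigma$. Put
\[
\gamma=\frac{2\rho}{\sigma+2\rho},\qquad z'=z+\gamma(z^0-z),\qquad b=\frac{g(z')-g(z)-(1-\gamma)F(x)}{\gamma}.
\]
By \eqref{eq:g}, $\|b\|\le0.18\sigma+\sigma/2\le\sigma_{N+1}$. Since $g(z)\in\Gamma(\cA)$, the point $(g(z)+b,z^0)$ lies in $E_{N+1}$. Therefore
\[
(g(z'),z')=(1-\gamma)x+\gamma\,(g(z)+b,z^0)\in C^*.
\]
As $\|z'-z\|\le36\rho$ and $\|g(z')-s\|\le2\rho$, we get $\dist(x,C^*)\le40\rho$.
\end{proof}

The next lemma is the core of the argument. It says that an approximate solution must use the last hidden direction.

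\begin{lemma}\label{le:key}
Every $\sigma$--solution $x=(s,z)$ satisfies $\ip{z}{u_{N+1}}>\sigma$.
\end{lemma}
\begin{proof}
Suppose that $\ip{z}{u_{N+1}}\le\sigma$. Since $\dist(x,C)\le\sigma$, the point $x$ is within $3\sigma$ of a finite convex combination
\[
\bar x=(\bar s,\bar z)=\sum_i\alpha_i\,(\Gamma(a_i),z_i),\qquad(a_i,z_i)\in S_{t_i}\times K_{t_i}.
\]
Then $\|F(\bar x)\|\le7\sigma$ and $\ip{\bar z}{u_{N+1}}\le4\sigma$. By the second inequality, the indices with $t_i=N+1$ have total weight at most $1/4$.

Let $\bar h=h(\xi(\bar z))$. The definition of $\Gamma$ and the bound $\|(-2\bar h,1)\|\le5$ give
\[
\sum_i\alpha_i\|a_i-\bar h\|^2=\frac1r\,\ip{F(\bar x)}{(-2\bar h,1)}\le\frac{35\sigma}{r}=\frac{\Delta^2}4 .
\]
By Markov's inequality, the set $I=\{i:\ t_i\le N,\ \|a_i-\bar h\|<\Delta\}$ has weight at least $1/2$. Let $t=\min_{i\in I}t_i$, and consider the linear function
\[
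\psi(v)=\sum_{k=t}^N\frac{\ip{u_k}{v}}{\sqrt{k-t+1}} .
\]
It is nonnegative at every $z_i$. For $i\in I$, the coordinates $\zeta_k=\ip{u_k}{z_i}$ are nonnegative, and the definitions of $K$ and $K_{t_i}$ give $\sum_{k=t}^{t_i}\zeta_k^2\ge(t_i-t+1)/N$. Hence
\[
\psi(z_i)\ge\frac1{\sqrt{t_i-t+1}}\Big(\sum_{k=t}^{t_i}\zeta_k^2\Big)^{1/2}\ge\frac1{\sqrt N},
\]
and so $\psi(\bar z)\ge1/(2\sqrt N)$. Since $\sum_{j=1}^N1/j\le J$, the Cauchy-Schwarz inequality yields
\[
\Big(\sum_{k=t}^N\ip{u_k}{\bar z}^2\Big)^{1/2}\ge\frac1{2\sqrt{NJ}}=11J\tau .
\]
Now $0\le\ip{u_k}{\bar z}/\tau\le(\xi_k(\bar z))_++1/\sqrt N$ for every $k$. It follows that $y_t(\xi(\bar z))\ge11J-1\ge4J+6$.

By Lemma~\ref{le:select}(c), some block of $\bar h$ equals $q_k$ with $k\ge t$. Take $i\in I$ with $t_i=t$. As $a_i\in S_t$, we obtain $\|a_i-\bar h\|\ge\Delta$, which contradicts $i\in I$.
\end{proof}

\subsection{The information given by the oracle}\label{sec:info}

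We next show that each oracle call uncovers only one new direction, and that evaluations of $F$ uncover none. The idea of placing a solution at the end of a path that must be followed step by step goes back to the lower bounds for Brouwer fixed points \cite{HPV}.

\begin{theorem}\label{th:lower}
Consider a method with at most $N-1$ oracle calls and $M$ evaluations. For all sufficiently large $n$, there is an instance of $\cP(6d+1,L)$ in $\R^n$ on which it finds a $\sigma$--solution with probability at most $1/2$. Moreover, for an absolute constant $c_4\in(0,1/2)$,
\begin{equation}\label{eq:sigma}
\sigma\ge\frac{c_4L}{N^{1+4/d}J^3}.
\end{equation}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:sigma} follows from \eqref{eq:param}. Draw $q_1,\dots,q_N$ uniformly from the unit ball, and draw a uniformly distributed orthonormal system $u_1,\dots,u_{N+1}$, all independently. It suffices to bound the probability of success on this random instance.

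We may assume that exactly $N-1$ calls are made, all at unit vectors. For $t<N$, phase $t$ consists of the evaluations between calls $t-1$ and $t$, followed by call $t$. Phase $N$ consists of the remaining evaluations and the output. We say that evaluation points, oracle directions and the output are \emph{submitted} by the method.

\medskip\noindent
\emph{A simulated run.} In phase $t$, we answer evaluations with the map $F_t$ obtained from $F$ by replacing $\xi_j$ with $0$ for $j>t$. By Lemma~\ref{le:select}(b), $F_t$ depends only on $u_1,\dots,u_t$ and $q_1,\dots,q_t$.

For $t<N$ and $j\le t+1$, define $E_j^t$ like $E_j$, but keep in $S_j$ only the constraints with $k\le t$. Thus $E_j\subset E_j^t$, and $E_{t+1}^t$ has no such constraint. We answer call $t$, made at $w$, with the lexicographically smallest minimizer $v_t$ of $\ip{w}{\cdot}$ over
\[
C_t=\conv\bigcup_{j\le t+1}E_j^t .
\]
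This set depends only on $u_1,\dots,u_{t+1}$ and $q_1,\dots,q_t$. By induction, every vector submitted in phase $t$ is a function of $u_1,\dots,u_t$, $q_1,\dots,q_t$ and the random seed of the method.

Being an extreme point, $v_t$ lies in some $E_j^t$. Take the least such $j$. Then $v_t=(\Gamma(a_t),z_t)-\sigma_jw$ for a unique pair $(a_t,z_t)$, and $a_t$ is independent of $q_{t+1},\dots,q_N$.

\medskip\noindent
\emph{Two likely events.} Let $\nu=\sigma/(4(N+1)^{3/2})$, and note that $\nu<\min\{\sigma,\tau/\sqrt N\}$. Consider the following events in the simulated run.
\begin{itemize}
\item[(G1)] For every $t$, every vector $(s,z)$ submitted in phase $t$ satisfies $|\ip{z}{u_j}|<\nu$ for $t<j\le N+1$.
\item[(G2)] $\|a_t^{(i)}-q_k\|\ge\Delta$ for $1\le i\le6$ and $1\le t<k\le N$.
\end{itemize}
Event (G2) fails with probability at most $3N^2\Delta^d=1/4$. Given the seed, the $q_k$ and $u_1,\dots,u_t$, each $u_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension $n-m-t$. By \eqref{eq:cap}, (G1) fails with probability at most
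\begin{equation}\label{eq:dim}
2(M+N)N\,\mathrm e^{-(n-m-N)\nu^2/18},
\end{equation}
which is at most $1/4$ for large $n$.

\medskip\noindent
\emph{The simulated answers are correct.} Assume (G1) and (G2). Near an evaluation point of phase $t$ we have $\xi_j<0$ for all $j>t$, so $F=F_t$ there.

Now consider call $t$, made at $w$. By (G2), $v_t$ belongs to one of the sets $E_j$, and hence to $C$. Let $j\ge t+2$, and take any point $x=(\Gamma(a),z)+b$ of $E_j$, with $z\in K_j$ and $\|b\|\le\sigma_j$. By the definition of $K$, there is $\tilde z\in K_{t+1}$ with the same coordinates as $z$ along $u_1,\dots,u_t$. Then
\[
\tilde x=(\Gamma(a),\tilde z)-\sigma_{t+1}w\in E_{t+1}^t\subset C_t .
\]
The vector $z-\tilde z$ has norm at most $3$ and lies in the span of $u_{t+1},\dots,u_{N+1}$. So (G1) gives
\[
\ip{w}{x-v_t}\ge\ip{w}{x-\tilde x}\ge\sigma_{t+1}-\sigma_j-3\sqrt N\nu\ge\frac{\sigma}{N+1}-3\sqrt N\nu>0 .
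\]
The pieces $E_j$ with $j\le t+1$ are contained in $C_t$. Therefore $v_t$ minimizes $\ip{w}{\cdot}$ over $C$, and every minimizer over $C$ is also a minimizer over $C_t$. So $v_t$ is the answer of the true oracle.

\medskip
Thus, with probability at least $1/2$, the true run coincides with the simulated one and its output $(s,z)$ satisfies $\ip{z}{u_{N+1}}<\sigma$. By Lemma~\ref{le:key}, this output is not a $\sigma$--solution.
\end{proof}

\begin{remark}
(i) By \eqref{eq:dim}, a dimension polynomial in $m$, $1/\sigma$ and $\log M$ suffices. Some growth of $n$ is necessary. Indeed, Proposition~\ref{pr:proj}, with $E$ equal to the span of $\Phi_k(\R^n)$, bounds each iteration of the LMM-LO by $O(n\Lambda)$ calls.

(ii) Since $F=F_t$ in a neighborhood of each evaluation point, the theorem remains true if an evaluation returns arbitrary local information on $F$.

(iii) If $d\ge J$, then $\Delta$ is bounded below by an absolute constant, so $\|F(x_0)\|=O(\sigma)$. The $N$ calls are then needed merely to improve the accuracy by a constant factor.
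\end{remark}

\subsection{Optimality of the LMM-LO}

The term $m$ in \eqref{eq:main} is already present for affine systems. The following is a version of the simplex bound of \cite{Jaggi,Lan}, adapted to our model; see \cite{Pokutta} for other randomized versions.

\begin{proposition}\label{pr:affine}
If $m\ge4$ and $\varepsilon\le10^{-9}$, then $\cN(m,0,\varepsilon)\ge\min\{m/4,\ \varepsilon^{-2}/256\}$.
\end{proposition}
\begin{proof}
Let $j\ge1$ be the integer part of the minimum. Put $k=4j$ and $\gamma=8\varepsilon\sqrt k\le1$. Let $e_i$ be the coordinate vectors of $\R^m$, and let $u_1,\dots,u_k$ be a uniformly distributed orthonormal system in $\R^{n-m}$. Define
\[
C=\conv\{\gamma(e_i,u_i):1\le i\le k\},\qquad F(s,z)=s-\frac\gamma k\sum_{i=1}^ke_i ,
\]
and let $x_0$ be the average of the first $j$ vertices. The only solution is the barycenter $x_*=(s_*,z_*)$, and $\|x-x_*\|=\sqrt2\|F(x)\|$ on $C$. Also $\|F(x_0)\|=\gamma\sqrt{3/k}\le14\varepsilon$. So the instance is in $\cP(m,0)$, and every $\varepsilon$--solution is within $(1+2\sqrt2)\varepsilon<4\varepsilon$ of $x_*$.

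Consider a method with $j$ calls. Fix a sequence of $j$ indices, and run the method with the corresponding vertices as answers. At least $k/2$ of the $u_i$ occur neither in $x_0$ nor in these answers. Let $u$ be their normalized sum. Then $\ip{z_*}{u}\ge\gamma/\sqrt{2k}>5\varepsilon$, so a successful output $(s,z)$ has $\ip{z}{u}>\varepsilon$. Given the seed and the vectors that do occur, the output is fixed and $u$ is uniform on the unit sphere of their orthogonal complement. By \eqref{eq:cap}, this run succeeds with probability at most $2\mathrm e^{-(n-m-k)\varepsilon^2/18}$.

The true run is one of these $k^j$ runs. Hence its probability of success tends to zero as $n\to\infty$, and $\cN(m,0,\varepsilon)\ge j+1$.
\end{proof}

Collecting the upper and lower bounds gives our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that the following holds. Let $m\ge1$, $L\in[0,1]$ and $0<\varepsilon\le10^{-9}$, and put $\ell=\log_2(1/\varepsilon)$.
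\begin{itemize}
\item[(a)] On every instance of $\cP(m,L)$, the LMM-LO with $\lambda=\max\{L,\varepsilon\}$ and $\eta=\varepsilon/(2\cdot10^6)$ finds $x\in C$ with $\|F(x)\|\le\varepsilon$. It uses $O(\log\ell)$ evaluations of $(F,F')$, and the number of its oracle calls is
\[
O\Big(\min\Big\{\frac1{\varepsilon^2},\ m+\frac L\varepsilon\Big\}\,\ell\log\ell\Big).
\]
\item[(b)] If $m\ge6d+1$ for an integer $d\ge1$, then
\[
\cN(m,L,\varepsilon)\ge c\,\Big(\frac{L}{\varepsilon\ell^3}\Big)^{d/(d+4)}.
\]
\item[(c)] If $m\ge7\ell$, then
\[
\cN(m,L,\varepsilon)\ge\frac c{\ell^3}\,\min\Big\{\frac1{\varepsilon^2},\ m+\frac L\varepsilon\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) We have $D=4$, $L_0=2$, $\delta=\infty$ and $L\le\lambda\le1$. Hence $c_1\le1680$ and $c_2\le2\cdot10^6$, and \eqref{eq:start} holds. Apply Theorem~\ref{th:upper}, noting that $\bar k=O(\log\ell)$, $\Lambda=O(\ell)$ and $\lambda/\eta=O(1+L/\varepsilon)$.

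(b) The function $\cN$ is nondecreasing in $L$. It is also nondecreasing in $m$, since equations $0=0$ may be appended. Let $X=(c_4L/(\varepsilon\ell^3))^{d/(d+4)}$. It suffices to prove $\cN\ge X/3$. If $X<1$, this follows from Proposition~\ref{pr:affine}.

Otherwise, let $N=2^J-1$ be the largest number of this form not exceeding $X$. Then $N\ge X/3$. Also $2^J\le2X\le1/\varepsilon$, so $J\le\ell$. By \eqref{eq:sigma}, $\sigma\ge\varepsilon$, and Theorem~\ref{th:lower} gives $\cN\ge N$.

(c) Take $d=\lfloor(m-1)/6\rfloor\ge\ell$. The number $Z=L/(\varepsilon\ell^3)$ is at most $2^\ell$, so $Z^{d/(d+4)}\ge Z/16$. Now combine (b) with Proposition~\ref{pr:affine}, use
\[
\min\{\varepsilon^{-2},\,m+L/\varepsilon\}\le\min\{\varepsilon^{-2},\,m\}+L/\varepsilon,
\]
and decrease $c$.
\end{proof}

\section{Final remarks}\label{sec:final}

We have determined, up to logarithmic factors, the dimension-free cost in linear minimizations of solving a constrained nonlinear system under an error bound, provided $m\ge7\log_2(1/\varepsilon)$. A Levenberg-Marquardt method with inexact projections in its own metric attains this cost and keeps the quadratic outer rate. Under the error bound alone, however, no method can turn a fast outer rate into a dimension-free linear rate in oracle calls, even for seven equations.

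Several questions remain. For fixed $m\ge7$, our bounds place the exponent of $1/\varepsilon$ between $d/(d+4)$, where $d=\lfloor(m-1)/6\rfloor$, and $1$. We do not know its exact value, and we have no polynomial lower bound for $m\le6$. Our hard maps are not polynomial and our hard sets are built for the purpose, so better bounds may hold for quadratic systems or for a particular set such as the spectrahedron. Finally, a practical version of the LMM-LO would need a cheaper substitute for the Gaussian centroid.

\end{document}
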